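# Convex covariance-analytic costs, spectral majorisation and the order of near-optimal controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output feedback control of linear stochastic plants under covariance-analytic costs, which integrate the trace of a function of the output spectral density. For any plant of order $n$, every stabilising strictly proper linear controller with a nonzero closed-loop transfer function can be replaced with one of order $O(mn\epsilon^{-1/2}\ln^9(2n/\epsilon))$, where $m$ is the smaller of the numbers of controls and observations. The new closed-loop transfer function, divided by $1+\epsilon$, is no worse than the old one for all convex nondecreasing cost-shaping functions at once. In particular, every Hardy-Schatten norm from $\mathcal H_2$ to $\mathcal H_\infty$ grows by a factor of at most $1+\epsilon$. The constant in the order bound is absolute, so that pole locations, stability margins and the order of the original controller do not enter. For regular plants, the new Youla parameter has a denominator determined by the plant and $\epsilon$, which reduces near-optimal synthesis to a finite convex program. Conversely, for every $n$ and small $\epsilon$, there are a scalar plant and an entire cost-shaping function of this class which require order at least $cn\epsilon^{-1/2}$. For bounded $m$, the upper bound is therefore sharp up to the logarithmic factor.

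## 1 Introduction

A linear plant, driven by white noise and stabilised by a linear controller, has a stationary Gaussian output. The LQG, risk-sensitive and $\mathcal H_\infty$ theories measure this output by different functionals of its spectral density $S$. Vladimirov and Petersen [1] introduced the covariance-analytic costs $\frac1{2\pi}\int\operatorname{Tr}\varphi(S(\omega))\,d\omega$ with a general cost-shaping function $\varphi$. They related these costs to Hardy-Schatten norms, output energy cumulants and robustness against correlated noise, and showed how to evaluate them for a given system. The motivation is the output energy cumulant control problem of [2], in which such a cost is minimised over controllers. That problem is treated in [2] for a combination of the $\mathcal H_2$ and $\mathcal H_4$-norms, through necessary conditions of optimality among controllers of the same order as the plant.

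The restriction on the order is harmless for the LQG and risk-sensitive costs [3], but not in general. Scalar extremal problems in Hardy spaces lead to fractional powers of rational functions [4]. Optimal mixed $\mathcal H_2/\mathcal H_\infty$ and distributionally robust controllers are also typically irrational [5, 6, 7]. A basic question for synthesis is therefore how many controller states a prescribed accuracy requires. Expansions of the Youla parameter in a fixed basis converge [8, 9]. However, the a priori bounds for finite impulse responses [10] and simple poles [11] involve the decay rate, or the poles and residues, of the unknown optimum. Controller reduction bounds such as [12] involve the truncation error of the particular controller. We know of no earlier bound for this class of costs in terms of the dimensions and the accuracy alone.

The present paper provides such a bound. Let the plant have $n$ states, $m_u$ controls and $m_y$ observations, and put $m:=\min(m_u,m_y)$. Theorem 2 shows that $O(mn\epsilon^{-1/2}\ln^9(2n/\epsilon))$ states reproduce the performance of any stabilising strictly proper linear controller with nonzero closed-loop transfer function, up to scaling that function by $1+\epsilon$. One replacement serves all convex nondecreasing cost-shaping functions, so that trade-offs between different costs of the same closed-loop channel are retained. Theorem 3 shows that $cn\epsilon^{-1/2}$ states can be necessary, already for $m=1$ and an $\epsilon$-dependent perturbation of the cost in [2].

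The proof averages the Youla parameter over neighbouring frequencies. Averaging cannot increase a convex spectral cost, and a symmetric window of relative width $\sqrt\epsilon$ perturbs the plant data by $O(\epsilon)$. The difficulty is to vary the window across arbitrarily separated frequency scales while retaining causality and without paying for every scale. The resulting operator is related to rational de la Vallée Poussin means [13] and to uniform finite-rank approximation in Hardy spaces [14]. The majorisation norms [15], the Schur test, single-linkage clustering and the Takenaka-Malmquist basis used below are classical.

Section 2 describes the control problem, and Section 3 introduces norms which govern all the costs simultaneously. Section 4 partitions the frequency axis. Section 5 constructs the averaging operator, and Section 6 makes its range rational. Sections 7 and 8 establish the upper and lower bounds on the controller order. Section 9 concludes.

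## 2 Linear stochastic control systems and convex costs

Consider a plant of order $n\ge1$, driven by a standard Wiener process $W$:
$$
dX=(AX+B_2U)dt+B_1dW,\qquad Z=C_1X+D_{12}U,\qquad dY=C_2X\,dt+D_{21}dW. \tag{1}
$$
The matrices are real, and the control $U$ and observation $Y$ have dimensions $m_u,m_y\ge1$. A controller $K$ is a system
$$
dX_K=A_KX_Kdt+B_KdY,\qquad U=C_KX_K
$$
of any finite order $\dim X_K$. It is *admissible* if the closed-loop dynamics matrix is Hurwitz. The transfer function $F_K$ from $W$ to $Z$ is then stable and strictly proper.

The plant is *regular* if it satisfies the usual LQG assumptions: $(A,B_2)$ is stabilisable, $(C_2,A)$ is detectable, $D_{12}$ has full column rank, $D_{21}$ has full row rank, and
$$
\begin{bmatrix}A-i\omega I&B_2\\ C_1&D_{12}\end{bmatrix},\qquad
\begin{bmatrix}A-i\omega I&B_1\\ C_2&D_{21}\end{bmatrix}
$$
have full column and row rank, respectively, for all $\omega\in\mathbb R$.

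Let $\Phi$ be the class of convex nondecreasing lower semicontinuous functions $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$. Following [1], but without requiring analyticity, define
$$
J_\varphi(F):=\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}\varphi\big(F(i\omega)F(i\omega)^*\big)\,d\omega. \tag{2}
$$
The function $z^{q/2}$ with $q\ge2$ gives the power $\|F\|_q^q$ of a Hardy-Schatten norm, and $\|F\|_\infty$ denotes the $\mathcal H_\infty$-norm. The class $\Phi$ covers the risk-sensitive cost and all nonnegative combinations of the output energy cumulant rates.

Throughout, $C$ and $c$ without subscripts are positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ are also absolute.

## 3 Majorisation norms and averaging over frequencies

In Sections 3–7, a transfer function $F(s)$ is identified with $F(-ix)$ for real $x$. Accordingly, $H^2\subset L^2(\mathbb R)$ is the scalar Hardy space of the upper half-plane. The orthogonal projection onto it is $P_+$, and $P_-:=I-P_+$.

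For a matrix function $G$ with entries in $L^2$ and $t>0$, put
$$
\|G\|_{(t)}^2:=\sup\Big\{\int\operatorname{Tr}(G\Sigma G^*)\,dx:\ \ 0\preceq\Sigma(x)\preceq I,\ \int\operatorname{Tr}\Sigma\,dx\le t\Big\}. \tag{3}
$$
This is a norm, being a supremum of Hilbert seminorms, and it does not exceed the $L^2$ Frobenius norm. It is invariant under multiplication by unitary matrix functions on either side, and does not increase on passing to a submatrix.

**Lemma 1.** *If $\|\widetilde F\|_{(t)}\le\|F\|_{(t)}$ for all $t>0$, then $J_\varphi(\widetilde F)\le J_\varphi(F)$ for all $\varphi\in\Phi$, and $\|\widetilde F\|_q\le\|F\|_q$ for $2\le q\le\infty$.*

*Proof.* For $v\ge0$, maximisation over $\Sigma$ gives
$$
\int\operatorname{Tr}(G^*G-vI)_+\,dx=\sup_{t>0}\big(\|G\|_{(t)}^2-vt\big).
$$
This proves the assertion for $\varphi(z)=(z-v)_+$, and hence for $q=\infty$. Every $\varphi\in\Phi$ is an increasing limit of finite nonnegative combinations of these functions, so monotone convergence completes the proof. ∎

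Let $T$ be a linear operator from a subspace of $L^2$ to $L^2$, acting on matrices entrywise. Denote by $[T]$ the least constant such that $\|TG\|_{(t)}\le[T]\,\|G\|_{(t)}$ for all $t$ and all matrices $G$, of any size, with entries in that subspace. This norm is submultiplicative, and is subadditive for series which converge strongly in $L^2$. For a kernel $\kappa(x,y)$, we call $\int|\kappa|\,dy$ and $\int|\kappa|\,dx$ its row and column sums.

**Lemma 2.** *Suppose $|Tf(x)|^2\le\int\kappa(x,y)|f(y)|^2dy$ for all $f$ in the domain of $T$, where $\kappa\ge0$ has row and column sums at most $\alpha^2$. Then $[T]\le\alpha$.*

*Proof.* Application of the hypothesis to $u^*Gv$, for constant unit vectors $u,v$, yields
$$
(TG)(x)^*(TG)(x)\preceq\int\kappa(x,y)G(y)^*G(y)\,dy.
$$
If $\Sigma$ satisfies the constraints in (3), then so does $\alpha^{-2}\int\kappa(x,\cdot)\Sigma(x)\,dx$. The result follows from Fubini's theorem. ∎

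We write $g\in\mathcal G(\alpha,\Lambda)$ if $|g^{(l)}|\le\alpha\Lambda^l(l!)^2$ for all $l\ge0$. The following properties of this Gevrey class are standard [16, Sections 1.3 and 8.4].

- It contains compactly supported bump functions.
- Under multiplication, the parameters $\alpha$ multiply and the parameters $\Lambda$ add.
- A function which is holomorphic and bounded by $\alpha$ within distance $\delta$ of an interval belongs to $\mathcal G(\alpha,1/\delta)$ on that interval.
- For $\Lambda\ge1$, a real change of variable which is holomorphic and bounded by $C$ within distance $c$ of the interval multiplies $\Lambda$ by at most a constant.
- If $g\in\mathcal G(\alpha,\Lambda)$ is supported in $[-\pi,\pi]$, its Fourier transform at $v$ is bounded by $C\alpha\exp(-c\sqrt{|v|/\Lambda})$.

For $\lambda=x_0+i\delta$ with $\delta>0$, let
$$
\|f\|_\lambda^2:=\frac\delta\pi\int\frac{|f(y)|^2}{|y-\lambda|^2}\,dy,\qquad \zeta(z):=\frac{z-\lambda}{z-\bar\lambda}.
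$$
Let $P_{\lambda,N}$ be the orthogonal projection onto the strictly proper rational functions with denominator $(x-\bar\lambda)^N$, with $P_{\lambda,0}=0$.

**Lemma 3.** *(a) Suppose $Tf$ is supported in $|x-x_0|\le\delta$ and belongs to $\mathcal G(\alpha\|f\|_\lambda,\Lambda/\delta)$ for every $f$, where $\Lambda\ge1$. Then*
$$
[(P_+-P_{\lambda,N})T]\le C\alpha\Lambda\exp(-c\sqrt{N/\Lambda}),\qquad N\ge0.
$$

*(b) Let $a\in\mathcal G(\alpha,C/\delta)$ be supported in the same interval. Suppose $T:H^2\to H^2$ satisfies $\|Tf\|_\lambda\le C\|f\|_\lambda$, and $|Tf(z)|\le\tau\|f\|_\lambda$ for $|\zeta(z)|\le1/2$. Then*
$$
[P_-aT]\le C\alpha\big(2^N\tau+\exp(-c\sqrt N)\big),\qquad N\ge0.
$$

*Proof.* An estimate $|Ef(x)|\le\alpha\delta|x-\lambda|^{-1}\|f\|_\lambda$ implies $[E]\le\alpha$ by Lemma 2. Every $g\in L^2$ has the Laguerre expansion
$$
g=\frac{\delta}{x-\bar\lambda}\sum_{l\in\mathbb Z}\widehat g_l\,\zeta^l,
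$$
where $\widehat g_l$ are the Fourier coefficients of $(x-\bar\lambda)g/\delta$ on the circle $|\zeta|=1$. The projection $P_+$ retains $l\ge0$, and $P_{\lambda,N}$ retains $0\le l<N$. It therefore suffices to sum the absolute values of the relevant coefficients.

Under $x=x_0+\delta\tan(v/2)$, we have $\zeta=-\exp(iv)$, and the support lies in $|v|\le\pi/2$. For $g=Tf$ in (a), it follows that
$$
|\widehat g_l|\le C\alpha\|f\|_\lambda\exp(-c\sqrt{|l|/\Lambda}).
$$
Summation over $l\ge N$ proves (a).

In (b), write $Tf=\sum_{j\ge0}t_j\zeta^j$. Parseval's identity and Cauchy's inequality give $|t_j|\le\min(C,2^j\tau)\|f\|_\lambda$. The $l$th Laguerre coefficient of $aTf$ is $\sum_j\widehat a_{l-j}t_j$, and $\sum_{l<0}|\widehat a_{l-j}|\le C\alpha\exp(-c\sqrt j)$. Splitting the sum over $j$ at $N$ proves (b). ∎

## 4 Multiscale partition of the frequency axis

Fix points $\lambda_j=a_j+ib_j$ with $b_j>0$, $j=1,\dots,n$, allowing repetitions. Until Theorem 1, $\epsilon>0$ is smaller than a suitable absolute constant, and
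$$
\Gamma:=(n/\epsilon)^{10},\qquad L:=\ln\Gamma,\qquad \nu:=\lceil\epsilon^{-1/2}\rceil .
$$
The local frequency scale $\rho$ is defined by
$$
d(x):=\min_j\max(|x-a_j|,b_j),\qquad \frac1{\rho(x)}:=\frac1{d(x)}+\sum_{j=1}^n\frac{b_j}{|x-\lambda_j|^2}. \tag{4}
$$
The function $d$ is 1-Lipschitz, and $\rho\le d\le|x-\lambda_j|$. Hence $|(1/\rho)'|\le2/(d\rho)$, so that $\rho$ is 2-Lipschitz. The next lemma isolates the long gaps between scales, which will be called *necks*.

**Lemma 4.** *There are at most $2n$ triples $(a_e,r_e,R_e)$, with $a_e\in\mathbb R$ and $0<\Gamma r_e\le R_e\le\infty$, which have the following properties in terms of $\xi_e(x):=|x-a_e|$.*

*(i) Each $\lambda_j$ satisfies $|\lambda_j-a_e|\le2nr_e/\Gamma^2$ or $|\lambda_j-a_e|\ge\Gamma^2R_e$. The first alternative occurs for at least one $j$.*

*(ii) The sets $\mathcal A_e:=\{x\in\mathbb R:\ r_e/\Gamma\le\xi_e\le\Gamma R_e\}$ are disjoint, and $\xi_e/3\le\rho\le2\xi_e$ on $\mathcal A_e$.*

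*(iii) The integral of $1/\rho$ over the complement of the necks $\{r_e\le\xi_e\le R_e\}$ is at most $CnL$.*

*Proof.* The set $\{d\le t\}$ is the union of the intervals $[a_j-t,a_j+t]$ with $b_j\le t$. Call the set of indices which form one of its components a cluster. Any two clusters are nested or disjoint, so there are at most $2n-1$ of them as $t$ varies. A cluster $e$ exists over an interval $t_e^-\le t<t_e^+$.

Put $a_e:=\min_{j\in e}a_j$. For $j\in e$, we have $|\lambda_j-a_e|\le2nt_e^-$. For $j\notin e$, either $b_j>t$ or $|a_j-a_e|>2t$ at each $t$ in this interval, whence $|\lambda_j-a_e|\ge t_e^+$. Retain the clusters with $t_e^+\ge\Gamma^5t_e^-$, and let
$$
r_e:=\Gamma^2t_e^-,\qquad R_e:=t_e^+/\Gamma^2 .
$$
This gives (i).

If $x\in\mathcal A_e$, the minimum in (4) is attained at an index in $e$, and
$$
d(x)\in[\xi_e/2,2\xi_e]\subset[t_e^-,t_e^+).
$$
Thus $e$ is the cluster whose component contains $x$ at the level $t=d(x)$, which proves disjointness. By (i), the sum in (4) is at most $Cn^2/(\Gamma\xi_e)\le1/\xi_e$, and (ii) follows.

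The sum in (4) has integral $\pi n$, so it remains to integrate $1/d$. The points with $d(x)=b_j\ge|x-a_j|$ for some $j$ contribute at most $2n$. Every other point, except for finitely many midpoints $(a_j+a_l)/2$, is an endpoint of a component at the level $t=d(x)$. It therefore equals $\min_{j\in e}a_j-t$ or $\max_{j\in e}a_j+t$, so that each cluster contributes at most $2\int dt/t$. A discarded cluster contributes at most $10L$. For a retained cluster, both endpoints lie in its neck when $r_e\le t\le R_e/2$, and the remaining values of $t$ contribute at most $CL$. ∎

Choose points $x_k$, $k\in\mathbb Z$, with $\int_{x_k}^{x_{k+1}}dx/\rho=1/100$, and put $\rho_k:=\rho(x_k)$. Then $\rho_k/200\le|x_{k\pm1}-x_k|\le\rho_k/50$. Differences of rescaled Gevrey step functions give a partition of unity by functions $\chi_k\ge0$ of class $\mathcal G(C,C/\rho_k)$, supported in $[x_{k-1},x_{k+1}]$. Each real point belongs to at most $C$ of the discs
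$$
\Delta_k:=\{z\in\mathbb C:\ |z-x_k|\le\rho_k/4\}.
$$

The depth of a point in the neck $e$ is
$$
\beta_e(x):=\log_2\min(\xi_e/r_e,\ R_e/\xi_e),
$$
which is negative outside the neck. We associate with the neck a rational function which rises slowly from 0 to 1 as the depth grows from 0 to $\nu$:
$$
u_e(z):=\frac1\nu\sum_{l=0}^{\nu_e-1}\Big(\frac{s}{s+2^lr_e}-\frac{s}{s+2^{-l}R_e}\Big),\qquad s:=-i(z-a_e). \tag{5}
$$
Here, $\nu_e:=\min(\nu,\lfloor\frac12\log_2(R_e/r_e)\rfloor)$, and the second fraction is omitted if $R_e=\infty$. All poles of $u_e$ are in the lower half-plane.

**Lemma 5.** *For real $x\ne a_e$ and $|z-x|\le\xi_e(x)/2$, with $\beta:=\beta_e(x)$,*
$$
0\le\operatorname{Re}u_e(x)\le1,\qquad |\operatorname{Im}u_e(x)|+|u_e(z)-u_e(x)|\le C\sqrt\epsilon, \tag{6}
$$
$$
|u_e(z)|\le C2^{\beta},\qquad |1-u_e(z)|\le C2^{\nu-\beta},\qquad \operatorname{Re}u_e(x)\ge\frac{3\min(\lfloor\beta\rfloor,\nu)}{5\nu}. \tag{7}
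$$
*If $x_k\in\mathcal A_e$, these estimates apply with $x=x_k$ to all $z\in\Delta_k$. Otherwise, $|u_e|\le C/\Gamma$ on $\Delta_k$.*

*Proof.* Write $\xi=\xi_e(x)$. For $v>0$, the fraction $s/(s+v)$ at the point $x$ has real part $\xi^2/(\xi^2+v^2)$ and imaginary part of modulus $\xi v/(\xi^2+v^2)$. In the disc under consideration, $|s+v|\ge(\xi+v)/3$, so its derivative is bounded by $9v/(\xi+v)^2$. Summation over the geometric progressions in (5) gives (6).

The $l$th summand in (5) is bounded by $C2^{\beta-l}$ and differs from 1 by at most $C2^{l-\beta}$. This gives the first two bounds in (7), since $\nu_e=\nu$ when $\beta\ge\nu$, while the second bound is trivial when $\beta<\nu$. Each summand with $l\le\beta-1$ has real part at least $4/5-1/5$ at $x$, which gives the third bound.

By Lemma 4(i), $\rho\le\xi_e+2nr_e/\Gamma^2$. If $\xi_e(x_k)\ge r_e/\Gamma$, the radius of $\Delta_k$ is therefore at most $\xi_e(x_k)/2$, and the preceding estimates apply. Otherwise, $|s|\le2r_e/\Gamma$ on $\Delta_k$, and $|u_e|\le C|s|/r_e$ there. ∎

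## 5 An almost contractive averaging operator

We will blend three averaging procedures by means of the polynomials
$$
g_0(u):=(1-u^2)^2,\qquad g_1(u):=u^2(1-u^2)^2,\qquad g_2(u):=u^2(1+u^2-u^4),
$$
whose sum is 1. Near $[0,1]$, their moduli are smooth functions of $(\operatorname{Re}u,\operatorname{Im}u)$, even in the second argument. Hence, by (6),
$$
|g_l(u_e(x))|=g_l(\operatorname{Re}u_e(x))+O(\epsilon),\qquad x\in\mathbb R,\quad l=0,1,2. \tag{8}
$$
Thus the imaginary parts which causality forces on the weights cost only $O(\epsilon)$.

Put $p(x):=\operatorname{Re}u_e(x)$ on $\mathcal A_e$, and $p(x):=0$ outside these sets. Define
$$
w:=\prod_e g_0(u_e),\qquad \alpha_k:=\sup_{\Delta_k}|w|,\qquad \mu_k:=\epsilon+p(x_k)^2 .
$$
On each disc $\Delta_k$, all but at most one of the functions $u_e$ are $O(1/\Gamma)$, and the remaining one oscillates by $O(\sqrt\epsilon)$. Consequently, for real $y\in\Delta_k$,
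$$
c\mu_k\le\epsilon+p(y)^2\le C\mu_k,\qquad \alpha_k\le C\big(g_0(p(y))+\epsilon\big),\qquad |w(y)|=g_0(p(y))+O(\epsilon). \tag{9}
$$

Fix an even Gevrey probability density $\eta$, supported in $[-1,1]$ and positive in $(-1,1)$, with $\eta(0)=1$. Let
$$
\Omega:=\gamma_1L^4,\qquad h_k:=\sqrt{\gamma\mu_k/\Omega^3},\qquad \sigma_k:=\rho_k/100 .
$$
The absolute constants $\gamma\le1/2$ and $\gamma_1\ge1$ will be chosen sufficiently small and large, respectively. The constants in (10), (11) and the proof of Lemma 6 do not depend on them. Note that $h_k\le1/\Omega$. Introduce the real kernels
$$
\kappa_k^+(y):=\frac{\eta(y/(h_k\sigma_k))}{h_k\sigma_k},\qquad
\psi_k(y):=\eta(y/\sigma_k)\frac{\sin(\Omega y/\sigma_k)}{\pi y},\qquad
\kappa_k^0:=\psi_k-\psi_k*\kappa_k^+ ,
$$
and let $V_kf:=(\kappa_k^++\kappa_k^0)*f$. These kernels are supported in $|y|\le\rho_k/50$. Since $\psi_k\in\mathcal G(C\Omega/\rho_k,C\Omega/\rho_k)$ and $\kappa_k^+$ is an even probability density, Taylor's formula gives
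$$
\int\kappa_k^0=0,\qquad |\kappa_k^0|\le Ch_k^2\Omega^3/\rho_k=C\gamma\mu_k/\rho_k. \tag{10}
$$

The correction $\kappa_k^0$ makes $V_k$ almost exact on holomorphic functions. If $g$ is holomorphic and bounded by 1 within distance $3\sigma_k$ of $z\in\mathbb C$, then
$$
|g(z)-V_kg(z)|\le C\exp(-c\sqrt\Omega). \tag{11}
$$
Indeed, $\psi_k*g(z)$ is the Fourier inversion integral at the origin, truncated to $[-\Omega,\Omega]$, for the Gevrey function $v\mapsto\eta(v)g(z-\sigma_kv)$. This bounds $g_*:=g-\psi_k*g$ by the right-hand side of (11) at $z$, and likewise within distance $\sigma_k$ of $z$. It remains to note that $g-V_kg=g_*-\kappa_k^+*g_*$.

The second procedure averages over dilations about $a_e$, and hence preserves $H^2$:
$$
\mathcal D_ef(x):=\int f\big(x+(x-a_e)v/4\big)\eta(v)\,dv=\int\eta_x(y)f(y)\,dy,\qquad
\eta_x(y):=\frac4{\xi_e(x)}\,\eta\Big(\frac{4(y-x)}{\xi_e(x)}\Big).
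$$
The third replaces $f$ with a constant $\ell_ef$, its mean over $[a_e+\Gamma R_e,a_e+2\Gamma R_e]$. We put $\ell_e:=0$ if $R_e=\infty$. The three are combined into
$$
Mf:=w\sum_k\chi_kV_kf+\sum_e\big(g_1(u_e)\mathcal D_ef+g_2(u_e)\ell_ef\big). \tag{12}
$$
The window $h_k$ widens with the depth in a neck. The positive kernel of $\mathcal D_e$ will absorb the correction $\kappa_k^0$, which grows at the same time.

**Lemma 6.** *For sufficiently small $\gamma$, the row and column sums of the kernel of $M$ are at most $1+C\epsilon$. Consequently, $[M]\le1+C\epsilon$, and the norm of $M$ on $L^{3/2}$ satisfies the same bound.*

*Proof.* Consider first a row $x$, and put $\kappa^0(y):=\sum_k\chi_k(x)\kappa_k^0(x-y)$. The necks with $x\notin\mathcal A_e$ contribute $O(n/\Gamma^2)$, both through their own terms and through $w$. If $x$ lies in none of the sets $\mathcal A_e$, then $\int|\kappa^0|\le C\epsilon$ by (9) and (10), and the bound follows.

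Suppose $x\in\mathcal A_e$, and write $u=u_e(x)=p+iq$ and $\mu=\epsilon+p^2$. The row sum is at most
$$
|g_0(u)|\Big(1+\int|\kappa^0+u^2\eta_x|\,dy\Big)+|g_2(u)|+C\epsilon. \tag{13}
$$
By Lemma 4(ii), $\kappa^0$ is supported in $|y-x|\le\xi_e(x)/8$, where $\eta_x\ge c/\xi_e(x)$. For small $\gamma$, (9) and (10) thus give $|\kappa^0|\le\mu\eta_x/2$. Therefore, $v:=\mu\eta_x+\kappa^0$ satisfies $v\ge\mu\eta_x/2$ and $\int v=\mu$. Since $u^2=\mu+2ipq+O(\epsilon)$ and $q^2\le C\epsilon$, wherever $\eta_x>0$ we have
$$
|\kappa^0+u^2\eta_x|\le v+\frac{2p^2q^2\eta_x^2}{v}+C\epsilon\eta_x\le v+C\epsilon\eta_x .
$$
In view of (8), the quantity (13) is at most $g_0(p)(1+p^2)+g_2(p)+C\epsilon=1+C\epsilon$.

Now consider a column $y$, and write $p=p(y)$. Since $w$ is the square of a rational function, the restriction of $|w|$ to the real axis extends holomorphically to $\Delta_k$ with bound $\alpha_k$. Hence $|(|w|\chi_k)''|\le C\alpha_k/\rho_k^2$. Convolution with $\kappa_k^+$ therefore changes $|w|\chi_k$ by at most $Ch_k^2\alpha_k\le C\gamma\mu_k\alpha_k$. By (10), the kernel $\kappa_k^0$ also contributes at most $C\gamma\mu_k\alpha_k$. Both errors vanish unless $y\in\Delta_k$. By (9), the first term in (12) has column sum at most
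$$
g_0(p)+C\gamma g_1(p)+C\epsilon\le g_0(p)+\tfrac12g_1(p)+C\epsilon,
$$
provided $\gamma$ is small.

The term $g_1(u_e)\mathcal D_e$ has column sum
$$
\int\Big|g_1\Big(u_e\Big(a_e+\frac{y-a_e}{1+v/4}\Big)\Big)\Big|\,\frac{\eta(v)\,dv}{1+v/4}.
$$
The argument of $u_e$ is within $\xi_e(y)/3$ of $y$. If $y\in\mathcal A_e$, then (6) bounds the integral by
$$
\tfrac43\big(\sqrt{g_1(p)}+C\sqrt\epsilon\big)^2\le\tfrac32g_1(p)+C\epsilon .
$$
Otherwise, (7) bounds it by $C/\Gamma^2$. For finite $R_e$, we have $|g_2(u_e)|\le C\min(1,R_e^2/\xi_e^2)$, so the term with $\ell_e$ contributes at most $C/\Gamma$. The total column sum is therefore at most
$$
g_0(p)+2g_1(p)+C\epsilon=1-3p^4+2p^6+C\epsilon\le1+C\epsilon .
$$
The last assertions follow from the Cauchy-Schwarz inequality with Lemma 2, and from the usual Schur test. ∎

We now show that $M$ almost reproduces rational functions with poles $\lambda_j,\bar\lambda_j$. Let
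$$
\theta_j(x):=\frac{x-\lambda_j}{x-\bar\lambda_j},\qquad \theta:=\prod_{j=1}^n\theta_j,
$$
and let $\mathcal E$ be the space of strictly proper rational functions with denominator $\prod_j(x-\lambda_j)(x-\bar\lambda_j)$. Then
$$
\bar\theta H^2=\mathcal E\oplus\theta H^2=\mathcal E+H^2 .
$$
Denote by $\Pi$ the orthogonal projection of this space onto $\mathcal E$.

**Lemma 7.** *On $\bar\theta H^2$, we have $[\Pi]\le Cn^2$ and $[(I-M)\Pi]\le C\epsilon$.*

*Proof.* List the zeros of $\theta^2$ as $\lambda_1',\dots,\lambda_{2n}'$, with nondecreasing imaginary parts $b_j'$. Let $\mathcal B_j$ be the product of the first $j$ corresponding Blaschke factors, with $\mathcal B_0=1$. The Takenaka-Malmquist functions
$$
f_j:=\frac{b_j'\mathcal B_{j-1}}{\theta\,(x-\bar\lambda_j')}=\frac{\mathcal B_{j-1}-\mathcal B_j}{2i\theta}
$$
form an orthogonal basis of $\mathcal E$, with $|f_j|=b_j'/|x-\lambda_j'|$ on $\mathbb R$. Since $1/(x-\lambda_j')$ is orthogonal to $H^2$,
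$$
\Pi f=\sum_j\pi_j(f)f_j,\qquad \pi_j(f):=\frac1\pi\int\theta f\,\bar v_j\,dx,\qquad v_j:=\frac{\mathcal B_j-1}{x-\lambda_j'} .
$$
We have $|v_j|\le2/b_j'$ and $|\mathcal B_j-1|\le\sum_{l\le j}2b_l'/|x-\lambda_l'|$. The Cauchy-Schwarz inequality and the ordering give
$$
\|v_j\|_{L^1}\le2\pi\sum_{l\le j}\sqrt{b_l'/b_j'}\le4\pi n .
$$
Thus $|\pi_j(f)|^2\le Cn\int|v_j||f|^2$, and Lemma 2 yields
$$
[f\mapsto\pi_j(f)g]\le Cn\tau\qquad\text{if}\quad \|g\|_{L^\infty}\le\tau,\quad \|g\|_{L^2}^2\le\tau^2b_j'. \tag{14}
$$
Taking $g=f_j$ proves the first assertion.

Each $\mathcal B_j/\theta$ is a product of the factors $\theta_l$ with exponents in $\{-1,0,1\}$. On $\Delta_k$,
$$
|\theta_l(z)|^{\pm2}\le1+\frac{2\rho_kb_l}{|x_k-\lambda_l|^2},
$$
so $|f_j|\le C$ there by (4). For large $\gamma_1$, (11) gives $|V_kf_j-f_j|\le C/\Gamma$ on the support of $\chi_k$.

By Lemma 4(i), each $\theta_l$ is within $Cn/\Gamma$ of a unimodular constant on the set $r_e/(2\Gamma)\le\xi_e\le2\Gamma R_e$. That constant is 1 in the first alternative of (i), and $\theta_l(a_e)$ in the second. Hence $f_j$ is within $Cn^2/\Gamma$ of a constant on this set, and the constant is zero if $R_e=\infty$. For $x\in\mathcal A_e$, the operators $\mathcal D_e$ and $\ell_e$ use only values on this set. Since $g_0+g_1+g_2=1$, and the necks with $x\notin\mathcal A_e$ contribute $O(n/\Gamma^2)$, the function $g:=f_j-Mf_j$ satisfies $\|g\|_{L^\infty}\le Cn^2/\Gamma$.

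By Lemma 6,
$$
\|g\|_{L^2}^2\le\|g\|_{L^\infty}^{1/2}\|g\|_{L^{3/2}}^{3/2}\le C(n^2/\Gamma)^{1/2}b_j'.
$$
Therefore, (14) gives $[(I-M)\Pi]\le Cn^2(n^2/\Gamma)^{1/4}\le C\epsilon$. ∎

## 6 Rational approximation with prescribed poles

The operator $M$ need not preserve causality or have a finite-dimensional range. Both defects can be removed with a very small error.

**Lemma 8.** *There is a linear operator $\mathcal S$ on $H^2$ with $[\mathcal S-M]\le C\epsilon/n^2$ on $H^2$. Its values are strictly proper rational functions with a fixed denominator of degree at most $Cn\nu L^9$, whose zeros are in the lower half-plane.*

*Proof.* Call an index $k$ *deep* if $\beta_e(x_k)>\nu+\log_2\Gamma$ for some $e$. By Lemma 4, at most $CnL$ points $x_k$ lie outside the necks. For each neck and integer $l\ge0$, at most $C$ points have depth in $[l,l+1)$. At such points, (7) gives
$$
\alpha_k\le C\min(1,4^{\nu-l}),\qquad \sqrt{\mu_k}\ge c\min(l+1,\nu)/\nu .
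$$
Also, $\alpha_k\le C$ and $\mu_k^{-1/2}\le\nu$ for all $k$. Thus at most $Cn(\nu+L)$ indices are not deep, and
$$
\sum_{k\ \mathrm{deep}}\alpha_k\le\frac{Cn}{\Gamma^2},\qquad \sum_{k\ \mathrm{not\ deep}}\mu_k^{-1/2}\le Cn\nu L. \tag{15}
$$

Put $T_k:=w\chi_kV_k$ and $z_k:=x_k+i\rho_k$. The series $\sum T_k$ converges in the $L^2$ operator norm. Since $wH^2\subset H^2$, on $H^2$ we have
$$
P_-\sum_kT_k=-\sum_kP_-\,w\chi_k(I-V_k).
$$
Apply Lemma 3(b) with $\lambda=z_k$, $a=w\chi_k$ and $T=I-V_k$. Its first hypothesis holds because the kernel of $V_k$ has bounded $L^1$ norm and is supported in $|y|\le\rho_k$. A function $f\in H^2$ is bounded by $C\|f\|_{z_k}$ within distance $3\sigma_k$ of the disc $|\zeta|\le1/2$. By (11), the second hypothesis therefore holds with $\tau=C\exp(-c\sqrt\Omega)$. Taking $N$ to be a small multiple of $\sqrt\Omega$, we obtain, for large $\gamma_1$,
$$
[P_-\,w\chi_k(I-V_k)]\le C\alpha_k\exp(-c\,\Omega^{1/4})\le C\alpha_k/\Gamma. \tag{16}
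$$

The kernel of $V_k$ belongs to $\mathcal G(C/(h_k\rho_k),C/(h_k\rho_k))$. Hence
$$
T_kf\in\mathcal G\big(C\alpha_kh_k^{-1}\|f\|_{z_k},\ C/(h_k\rho_k)\big),
$$
and Lemma 3(a) gives
$$
[(P_+-P_{z_k,N_k})T_k]\le C\alpha_kh_k^{-2}\exp(-c\sqrt{N_kh_k}). \tag{17}
$$
Choose $N_k=0$ for deep indices. For the others, choose $N_k=\lceil\gamma_2L^2/h_k\rceil$, with $\gamma_2$ so large that the exponential is at most $1/\Gamma$. Since $h_k^{-2}\le CL^{12}/\epsilon$, it follows from (15)–(17) that, on $H^2$,
$$
\Big[\sum_kT_k-\sum_kP_{z_k,N_k}T_k\Big]\le\frac{CnL^{12}(\nu+L)}{\epsilon\Gamma}\le\frac{C\epsilon}{n^2}.
$$
By (15), the number of poles used is $\sum N_k\le CL^2\Omega^{3/2}n\nu L\le Cn\nu L^9$.

The operator $g_1(u_e)\mathcal D_e$ already preserves $H^2$. Split it by a Gevrey partition of unity $\chi(\xi_e/2^l)$, $l\in\mathbb Z$, with $\chi$ supported in $[1/2,2]$. On the $l$th support, $x\mapsto\eta_x(y)$ belongs to $\mathcal G(C2^{-l},C2^{-l})$ uniformly in $y$, and vanishes unless $|y-a_e|\le2^{l+2}$. By (7), the $l$th piece satisfies Lemma 3(a) with
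$$
\lambda=a_e+i2^{l+1},\qquad \Lambda=C,\qquad \alpha=C\min(4^\beta,1,4^{\nu-\beta}),
$$
where $\beta$ is the depth at $\xi_e=2^l$. Project the $O(\nu+L)$ pieces with $-\log_2\Gamma\le\beta\le\nu+\log_2\Gamma$ using $N=\lceil\gamma_2L^2\rceil$, and discard the others. For large $\gamma_2$, the total error over all necks is at most $Cn(\nu+L)/\Gamma$. At most $Cn(\nu+L)L^2$ poles are used.

Finally, $g_2(u_e)\ell_ef$ is zero if $R_e=\infty$. Otherwise, it is a multiple of a fixed strictly proper rational function of degree at most $12\nu$, with poles in the lower half-plane. These terms are retained unchanged. The sum of the three approximations is the required operator $\mathcal S$. ∎

From now on, with a sufficiently large absolute constant $C$, write
$$
N(n,\epsilon):=C\,\frac{n}{\sqrt\epsilon}\,\ln^9\frac{2n}\epsilon. \tag{18}
$$

**Theorem 1.** *For any $n$ points $\lambda_j$ in the upper half-plane and $0<\epsilon<1$, there is a linear operator $\mathcal T$ on $\mathcal E+H^2$ such that:*

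1. *$\mathcal Tf=f$ for all $f\in\mathcal E$;*
2. *$\mathcal TH^2$ consists of strictly proper rational functions with a fixed denominator of degree at most $N(n,\epsilon)$, whose zeros are in the lower half-plane;*
3. *$[\mathcal T]\le1+\epsilon$.*

*Proof.* For small $\epsilon$, let $\mathcal T:=\Pi+\mathcal S(I-\Pi)$. This is well defined because $I-\Pi$ maps into $\theta H^2$. The first property is immediate. The second follows from Lemma 8, since the functions in $\Pi H^2=H^2\ominus\theta H^2$ have denominator $\prod_j(x-\bar\lambda_j)$. The identity
$$
\mathcal T=M+(I-M)\Pi+(\mathcal S-M)(I-\Pi)
$$
and Lemmas 6–8 give $[\mathcal T]\le1+C\epsilon$. Replacing $\epsilon$ with a small constant multiple of it completes the proof. ∎

## 7 Near-optimal controllers of bounded order

For a regular plant, we use the Youla parametrisation centred at the LQG controller [17, Chapters 12–14] in the following form. Let $A_c$ and $A_f$ be the Hurwitz dynamics matrices of the optimal state feedback and the Kalman filter, and put
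$$
\chi_0(s):=\det(sI-A_c)\det(sI-A_f).
$$
The closed-loop transfer functions of admissible controllers are exactly
$$
F=F_0+\Theta_c\begin{bmatrix}Q&0\\0&0\end{bmatrix}\Theta_f, \tag{19}
$$
where $Q$ ranges over real, stable, strictly proper rational $m_u\times m_y$ matrices. Here, $F_0$ is strictly proper with denominator $\chi_0$. The matrices $\Theta_c$ and $\Theta_f$ are real, square and inner, with dynamics matrices $A_c$ and $A_f$. They are obtained by adjoining complementary inner factors, so the zero blocks may be absent. A parameter $Q$ is realised by an admissible controller whose order is at most $n$ plus the McMillan degree of $Q$.

**Theorem 2.** *Consider any plant (1) of order $n$, and let $0<\epsilon<1$ and $m=\min(m_u,m_y)$. For every admissible controller $K$ with $F_K\ne0$, there is an admissible controller $\widetilde K$ of order at most $n+mN(n,\epsilon)$ such that*
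$$
\|F_{\widetilde K}\|_{(t)}\le(1+\epsilon)\|F_K\|_{(t)}\qquad\text{for all }t>0. \tag{20}
$$
*Consequently, for all $\varphi\in\Phi$ and $2\le q\le\infty$ simultaneously,*
$$
J_\varphi\Big(\frac{F_{\widetilde K}}{1+\epsilon}\Big)\le J_\varphi(F_K),\qquad \|F_{\widetilde K}\|_q\le(1+\epsilon)\|F_K\|_q. \tag{21}
$$
*If the plant is regular, the condition $F_K\ne0$ can be omitted. In that case, the Youla parameter of $\widetilde K$ can be chosen with a real Hurwitz denominator $\chi_\epsilon$ of degree at most $N(n,\epsilon)$, which depends only on $\chi_0$ and $\epsilon$.*

*Proof.* Suppose first that the plant is regular. On the frequency axis, (19) gives
$$
G:=\Theta_c^*F_K\Theta_f^*=G_0+\begin{bmatrix}Q&0\\0&0\end{bmatrix},\qquad G_0:=\Theta_c^*F_0\Theta_f^* .
$$
The entries of $G_0$ are strictly proper with denominator $\chi_0(s)\chi_0(-s)$. With $s=-ix$, they belong to the space $\mathcal E$ associated with $2n$ points of the upper half-plane. Theorem 1 therefore yields
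$$
\mathcal TG=G_0+\begin{bmatrix}\mathcal TQ&0\\0&0\end{bmatrix},\qquad \|\mathcal TG\|_{(t)}\le(1+\epsilon)\|F_K\|_{(t)} .
$$
The involution $G^\#(x):=\overline{G(-x)}$ preserves the norms (3) and fixes $G_0$. By the triangle inequality, the same bound holds with $\mathcal TQ$ replaced by
$$
\widetilde Q:=\tfrac12\big(\mathcal TQ+(\mathcal TQ)^\#\big).
$$
This parameter is real, stable and strictly proper as a function of $s$. Its entries have a fixed real denominator $\chi_\epsilon$, whose degree is at most $N(n,\epsilon)$ after enlarging the constant in (18). Realisation by rows or by columns shows that its McMillan degree is at most $mN(n,\epsilon)$. Unitary invariance of (3) gives (20).

For a general plant, the existence of $K$ implies stabilisability and detectability. For $\delta>0$, replace
$$
B_1\ \text{with}\ [B_1\ \ \delta I\ \ 0],\qquad D_{21}\ \text{with}\ [D_{21}\ \ 0\ \ \delta I],\qquad Z\ \text{with}\ (Z,\delta X,\delta U).
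$$
The new plant is regular, has the same $n$ and $m$, and has the same admissible controllers. For each controller, its closed-loop transfer function $F^\delta$ contains the original one as a submatrix.

For the given $K$, the difference $E_\delta:=F_K^\delta-F_K^0$ tends to zero in $L^2$ and $L^\infty$ as $\delta\to0$. By (3),
$$
\|E_\delta\|_{(t)}\le\min\big(\sqrt t\,\|E_\delta\|_\infty,\ \|E_\delta\|_{L^2}\big),\qquad \|F_K\|_{(t)}\ge\min(\sqrt t,1)\,\|F_K\|_{(1)} .
$$
Since $F_K\ne0$, a sufficiently small $\delta$ gives $\|F_K^\delta\|_{(t)}\le(1+\epsilon/3)\|F_K\|_{(t)}$ for all $t$. Apply the regular case with $\epsilon/3$, whose order bound does not depend on $\delta$, and pass to the submatrix. This proves (20), and Lemma 1 gives (21). ∎

**Corollary 1.** *Let the plant be regular, let $0<\epsilon<1$, and let $\mathcal Q_\epsilon$ be the space of real strictly proper parameters $Q$ with denominator $\chi_\epsilon$. With $F$ given by (19),*
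$$
\inf_{Q\in\mathcal Q_\epsilon}\|F\|_q\le(1+\epsilon)\inf_K\|F_K\|_q,\qquad 2\le q\le\infty .
$$
*If $\varphi\in\Phi$ satisfies $\varphi(\tau z)\le\tau^k\varphi(z)$ for all $\tau\ge1$ and $z\ge0$, then*
$$
\inf_{Q\in\mathcal Q_\epsilon}J_\varphi(F)\le(1+\epsilon)^{2k}\inf_KJ_\varphi(F_K).
$$
*The right-hand infima are over admissible controllers of all orders. The left-hand sides are convex programs in at most $m_um_yN(n,\epsilon)$ real variables.*

*Proof.* The inequalities follow from (21). The map $Q\mapsto F$ is affine, and $J_\varphi$ is convex because $\varphi(\sigma^2)$ is a convex nondecreasing function of the singular value $\sigma$. ∎

The growth condition holds for every nonnegative combination of the first $k$ output energy cumulant rates. In particular, it holds with $k=2$ for the quadro-quartic problem of [2]. Such objectives can be evaluated by the Lyapunov recursions of [1]. By (21), the same space $\mathcal Q_\epsilon$ also serves any feasible family of constraints on the norms $\|F\|_q$, each relaxed by the factor $1+\epsilon$. This includes single-channel mixed $\mathcal H_2/\mathcal H_\infty$ control.

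## 8 A lower bound for the controller order

For $\nu>0$, consider the following perturbation of the quadro-quartic cost-shaping function:
$$
\varphi(z):=z+\frac{z^2}2+\frac{1-\cos\nu z}{\nu^2}. \tag{22}
$$
It is entire and satisfies $1\le\varphi'(z)\le1+2z$ and $0\le\varphi''(z)\le2$ for $z\ge0$. Thus $\varphi\in\Phi$ and $z\varphi'\le4\varphi$, so that the growth condition of Corollary 1 holds with $k=4$, uniformly in $\nu$.

**Theorem 3.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For every $n\ge1$ and $0<\epsilon\le\epsilon_0$, there are a value of $\nu$ in (22) and a regular plant of order $n$, with scalar $W,U,Y,Z$, such that every admissible controller satisfying*
$$
J_\varphi(F_K)\le(1+\epsilon)\inf_{K'}J_\varphi(F_{K'}) \tag{23}
$$
*has order at least $cn/\sqrt\epsilon$.*

*Proof.* We return to the Laplace variable $s$ and the right half-plane. Let $\omega_j:=\cos\frac{(2j-1)\pi}{2n}$ be the zeros of the Chebyshev polynomial of degree $n$, and define
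$$
\frac1{R(s)}:=\frac1n\sum_{j=1}^n\frac1{s-i\omega_j},\qquad E:=\frac1{1+R}.
$$
The real rational function $R$ maps the right half-plane to itself, and $R(s)\sim s$ at infinity. Moreover, $R(i\omega)=i\vartheta(\omega)$, where $\vartheta$ increases between its poles and
$$
\vartheta(\cos v)=\sin v\cot nv .
$$
Hence $E$ is stable and strictly proper, of order $n$. On the imaginary axis,
$$
P:=|E|^2=\operatorname{Re}E=\frac1{1+\vartheta^2},\qquad \bar E\,(1-2E)=-E,\qquad \int P\,d\omega=\pi. \tag{24}
$$

The function $\Xi(z):=z\varphi'(z)$ satisfies $\Xi(0)=0$ and $1\le\Xi'\le5$ on $[0,1]$. Put $z_0(x):=\Xi^{-1}(1/(1+x^2))$. Let $f$ be the outer function with $f(1)>0$ and
$$
|f(ix)|^2=1/\varphi'(z_0(x))\in[1/3,1].
$$
It is real on the positive half-line, and both $f$ and $1/f$ are bounded. The function $F_*:=E\,(f\circ R)$ has spectral density $S_*=z_0\circ\vartheta$, so that
$$
S_*\varphi'(S_*)=P. \tag{25}
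$$
Since $\varphi(z)\le z\varphi'(z)$, we have $J_\varphi(F_*)\le1/2$.

Take a minimal realisation $(A,B,C_1)$ of $E$, and define the plant by
$$
B_1=f(1)B,\qquad B_2=-2B,\qquad C_2=0,\qquad D_{12}=D_{21}=1 .
$$
It is regular because $A$ is Hurwitz and $1-2E$ is inner. Its admissible controllers are the stable ones. Identifying them with their transfer functions, we have
$$
F_K=f(1)E+(1-2E)K .
$$
The same formula gives $F_*$ for $K_*:=E\,(g\circ R)$, where $g(s):=(f(s)-f(1))\frac{s+1}{s-1}$ is bounded and holomorphic. Replace $g$ with its Fejér means in the variable $\frac{s-1}{s+1}$. This gives admissible controllers whose costs tend to $J_\varphi(F_*)$ by dominated convergence. The infimum in (23) is therefore at most $J_\varphi(F_*)$.

Let $K$ satisfy (23), and write $F=F_K$. By (24),
$$
P\,\frac{F-F_*}{F_*}=-\frac{E\,(K-K_*)}{f\circ R}.
$$
The right-hand side is a product of two $\mathcal H_2$ functions, so its integral over the imaginary axis vanishes. Taking real parts gives $\int P(|F|-|F_*|)/|F_*|\,d\omega\ge0$. The function $y\mapsto\varphi(y^2)$ has second derivative at least 2, and its first derivative at $|F_*|$ is $2P/|F_*|$ by (25). Consequently,
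$$
\int(|F|-|F_*|)^2\,d\omega\le2\pi\big(J_\varphi(F)-J_\varphi(F_*)\big)\le\pi\epsilon. \tag{26}
$$

We now count the sign changes of the real rational function
$$
H(\omega):=|F(i\omega)|^2+|F(i\omega)|^4-P(\omega).
$$
By (22) and (25), its counterpart for $F_*$ is
$$
H_*:=S_*+S_*^2-P=-S_*\sin(\nu S_*)/\nu .
$$
There are at least $cn$ disjoint frequency intervals on which $\vartheta$ increases from 1 to 2 with $\vartheta'\le Cn$. Indeed, for $n\ge8$, at least $n/4$ of the intervals $(l\pi/n,(l+1)\pi/n)$ lie in $[\pi/4,3\pi/4]$. As $v$ runs through one of them, $\vartheta(\cos v)$ takes all real values, and where $1\le\vartheta\le2$,
$$
\vartheta'(\cos v)=n(1+\cot^2nv)-\cot v\cot nv\le9n+3 .
$$
For $n<8$, any one branch of $\vartheta$ suffices.

On each such frequency interval, $P$ decreases from $1/2$ to $1/5$. Hence $S_*$ traverses an interval of length at least $3/50$ in $[1/15,1/2]$, monotonically and with speed at most $Cn$. For large $\nu$, we obtain at least $cn\nu$ nonoverlapping frequency intervals on which $\nu S_*$ runs through a full period $[2\pi l,2\pi(l+1)]$. Each contains two subintervals of length at least $c/(n\nu)$, with $H_*\ge1/(30\nu)$ on one and $H_*\le-1/(30\nu)$ on the other.

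If $H$ does not change sign over such a period, then $|H-H_*|\ge1/(30\nu)$ throughout one of the two subintervals. Since $|F_*|\le1$ and $y^2+y^4$ is Lipschitz on $[0,2]$, we have $\big||F|-|F_*|\big|\ge c/\nu$ there. This period contributes at least $c/(n\nu^3)$ to the left-hand side of (26). There are thus at most $C\epsilon n\nu^3$ periods without a sign change.

Choose $\nu$ to be a sufficiently small constant multiple of $\epsilon^{-1/2}$, and take $\epsilon_0$ small enough for $\nu$ to be large. Then $H$ changes sign over at least half of the periods, and hence at least $cn/\sqrt\epsilon$ times. If $K$ has order $n_K$, the degree of $H$ is at most $4(n+n_K)+2n$. After decreasing $\epsilon_0$ if necessary, this gives $n_K\ge cn/\sqrt\epsilon$. ∎

The lower bound also applies to the replacement problem of Theorem 2. Indeed, if $K$ satisfies (23) for a cost (22), then any $\widetilde K$ satisfying (21) is within the factor $(1+\epsilon)^9$ of the infimum. It suffices to use the plant and cost which Theorem 3 provides for the accuracy $(1+\epsilon)^9-1$.

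## 9 Conclusion

For convex nondecreasing covariance-analytic costs of a single closed-loop channel, the controller order needed for a prescribed accuracy is bounded in terms of the dimensions and the accuracy alone. One controller of that order retains all these costs of a given nonzero closed-loop transfer function, up to scaling by $1+\epsilon$. For regular plants, it can be sought in a linear Youla family fixed in advance by the LQG closed-loop poles. When the number of controls or observations is bounded, the worst-case order is $n/\sqrt\epsilon$ up to a power of $\ln(2n/\epsilon)$.

The results do not determine whether the factor $\min(m_u,m_y)$ or the logarithms are necessary. The cost in the lower bound depends on $\epsilon$, so a fixed analytic cost, such as one Hardy-Schatten norm, may admit a better dependence on the accuracy.
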